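# Polynomial algorithms for routing with renewable driving budgets in consistent time-dependent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study earliest arrival in networks with piecewise linear, consistent (FIFO) travel times, when driving time is limited by budgets that are renewed during stops. We give an exact polynomial algorithm for one budget drained in proportion to driving time, with piecewise linear recharging that depends on the node, the level and the time of day. We give another for any fixed set of driving-hours rules, with no bound on the number of days, even if a given sequence of customers with multiple time windows must be served. If the rules are part of the input, two of them make the problem NP-hard on a single path. Under the Exponential Time Hypothesis, the exponent of the second algorithm is optimal up to a constant factor. Arrival functions can have superpolynomially many pieces, and the algorithms never list them. They decide feasibility from the homology of the nerve of a family of convex sets.

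**keywords:** Time-dependent networks; Shortest paths; Driving hours; Recharging; Concavity; Nerve theorem.

## 1 Introduction

This article deals with routing in a time-dependent network where driving and waiting are accounted for separately. A vehicle must go from $o$ to $d$ in a directed graph $G=(V,A)$ with $n$ nodes. Travel times are piecewise linear, and entering an arc later never lets the vehicle leave it sooner. Time spent on arcs is charged to one or several budgets, which are renewed by stopping at nodes of a set $U\subseteq V$. The objective is to reach $d$ as early as possible.

Trucking is the main example. The basic European rules require a 45-minute break after at most 4.5 hours of driving, and an 11-hour rest after at most 9 hours. A driver may therefore gain by parking during a traffic jam, since the driving time saved can make a later rest unnecessary. The same question arises for a drone that flies at constant power through changing winds and recharges on the way.

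### 1.1 Context and previous works

Without budgets, Dijkstra's algorithm computes earliest arrivals in consistent networks [3, 17]. Foschini et al. [4] show that the arrival time, as a function of the departure time, can have $n^{\Omega(\log n)}$ linear pieces. They also show that it has few concave pieces, and deduce that the best departure time can be found in polynomial time.

Our starting point is the algorithm of Omer and Poss [16], which minimizes driving time under a bound $W$ on total waiting. He et al. [9, 10] independently obtain polynomial algorithms for this problem and several variants. Adding a waiting bound at each node makes the problem NP-hard [15]. As we observe in Proposition 1, the decision version of the problem of [16] is an earliest arrival problem with one driving budget that is never renewed.

Renewable budgets are well understood when travel times are constant. Polynomial algorithms are known for refueling [12], and for piecewise linear recharging when fastest paths also minimize consumption [18]. If consumption is unrelated to travel time, the problem contains the NP-hard constrained shortest path problem, see [2]. Scheduling a fixed route under the basic United States rules is also polynomial with constant travel times and one window per customer [1, 6].

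For time-dependent travel times, Kok et al. [14] schedule a fixed route by integer programming. Kleff et al. [13] choose the route and breaks together by computing travel time profiles, which can have superpolynomial size by [4]. To our knowledge, no exact polynomial algorithm was known in time-dependent networks for partial recharging or for two driving rules.

### 1.2 Definitions and notations

Arc $e$ has travel time $C_e(t)\ge 0$ when entered at time $t\geq 0$, and we write $a_e(t)=t+C_e(t)$. Its breakpoints $\tau^1<\dots<\tau^r$ divide time into the pieces $[0,\tau^1],(\tau^1,\tau^2],\dots,(\tau^r,\infty)$. The total number of breakpoints is $R$. The following holds throughout.

**Assumption 1 (Consistency).** *Each $a_e$ is non-decreasing. On each piece it equals a non-decreasing affine function, except that it may be $+\infty$ on the last piece.*

This includes the continuous functions of [16]. Upward jumps will serve to model time windows. All data are rational, running times count bit operations, and $o,d\in U$.

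Let $a_{uv}(s)$ be the earliest arrival at $v$ when leaving $u$ at time $s$, ignoring all budgets, with $a_{uu}(s)=s$. A *drive* is a tuple $(u,v,s,t)$ with $u,v\in U$ and $t\ge a_{uv}(s)$. Its driving time is $t-s$. A *trip* alternates *stops* and drives, beginning and ending with a stop. Stops may have length zero.

Any movement through $G$ that waits only in $U$ is a trip. Conversely, a drive can be made *tight* by replacing $t$ with $a_{uv}(s)$ and lengthening the next stop. This preserves feasibility in every problem below, and a tight drive is realized by a fastest path. Two drives separated by a stop of length zero can be *merged* into one.

**One renewable budget.** The budget has capacity $B$ and initial level $q_0$. A drive lowers the level by $t-s$, and the level must stay non-negative. Each $v\in U$ has two continuous piecewise linear functions: $\theta_v$, strictly increasing on $[0,B]$, and $\gamma_v$, non-decreasing on $[0,\infty)$. It also has a number $b_v\in(0,\infty]$. A stop at $v$ from time $t$ to time $t'\geq t$ may change the level from $q$ to any $q'\in[0,B]$ with

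$$\theta_v(q')-\theta_v(q)\le\gamma_v(t')-\gamma_v(t). \tag{1}$$

If $t'-t\ge b_v$, the stop is a *reset*, and every $q'\in[0,B]$ is allowed. Thus $\theta_v$ is the inverse of the charging curve, $\gamma_v$ describes the supply over time, and a reset is a break or a battery swap.

**Driving rules.** A trip obeys the rule $(b,L)$ if every sequence of consecutive drives with no stop of length at least $b$ between them has driving time at most $L$. Given $k$ rules with positive parameters, we discard redundant ones and assume $b_1<\dots<b_k$ and $L_1<\dots<L_k$. We set

$$\kappa=\sum_{i=1}^k\lceil L_k/L_i\rceil .$$

The two European rules above have $\kappa=3$.

**Regulations.** We treat driving rules within a more general model. A *leg* is a non-empty sequence of consecutive drives. Let $S_j$, $E_j$ and $D_j$ be the start, end and driving time of the $j$-th leg. A *pattern* with $K$ legs is a system of inequalities

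$$\sum_{j=1}^K\left(-c_jS_j+c'_jE_j+c''_jD_j\right)\le c_0,\qquad c_j,c'_j,c''_j\ge0. \tag{2}$$

The signs ensure that (2) remains true when a leg starts later, ends earlier or has less driving. Such inequalities express driving limits, minimum break lengths, split breaks and limits on the length of a working day.

A *regulation* consists of a list of patterns and a rest length $b>0$. A *duty* is a sequence of drives that can be divided into legs satisfying one of the patterns. A trip is *legal* if it consists of any number of duties, separated by stops of length at least $b$.

### 1.3 Contributions

We prove three theorems under Assumption 1. In each, the trip starts at $o$ at time $0$, and $N$ denotes the input length unless stated otherwise.

**Theorem 1.** *With one renewable budget, an earliest feasible trip to $d$ can be computed in polynomial time.*

**Theorem 2.** *For a regulation with $p$ patterns of at most $K$ legs each, an earliest legal trip to $d$ can be computed in time $p\,N^{O(K)}$. Here $N$ need only count the network, $b$ and the longest pattern. For driving rules, the running time is $(\kappa N)^{O(\kappa)}$, which is polynomial when $\kappa$ is bounded.*

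Corollary 1 extends Theorem 2 to a given sequence of customers with service times and multiple time windows.

**Theorem 3.** *With two driving rules given in the input, deciding whether $d$ can be reached by a deadline is NP-hard. This holds even if $G$ is a directed path, $U=V$, and every $C_e$ is positive and continuous, with at most two breakpoints and slopes in $[-1/2,1]$. Under the Exponential Time Hypothesis (ETH), these instances cannot be solved in time $f(\kappa)N^{o(\kappa)}$ for any function $f$.*

The algorithms first reduce the problem to subproblems with a bounded number of drives. This step builds on the practice of shifting departures to breakpoints [4, 9, 16] and fuel levels to their bounds [12].

The remaining drives are coupled by the budgets. Their best departure times need not be breakpoints, and their feasible set is not convex. However, its complement is a union of few convex sets. We decide whether these sets cover the whole space by computing the homology of their nerve. Homological coverage tests are known from sensor networks [5]. Here each convex set may have superpolynomially many facets, and we access it only through Dijkstra's algorithm.

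These are complexity results. The algorithms use the ellipsoid method and have large exponents, and they do not improve the running time of [16] on its own problem.

### 1.4 Outline

Section 2 relates waiting bounds to driving budgets and recalls the concavity of arrival functions. Section 3 decomposes trips. Section 4 solves the subproblems with few drives, and Section 5 assembles them into the two algorithms. Section 6 proves Theorem 3. Two proofs are deferred to the appendices.

## 2 Preliminaries

Following [16], let $T_d(W)$ be the minimum driving time from $o$ to $d$ with total waiting at most $W$.

**Proposition 1.** *$T_d(W)\le D$ if and only if some trip with driving time at most $D$ reaches $d$ by time $D+W$.*

*Proof.* Arrival time is driving time plus waiting time, which gives necessity. Conversely, take such a trip with tight drives. If it waits more than $W$, shorten its stops until they total exactly $W$, keeping the same route. By consistency it arrives no later than before, so it now drives for at most $(D+W)-W=D$. □

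The next proposition is the piecewise concavity observed in [4], adapted to functions with jumps.

**Proposition 2.** *For each $u\in U$, one can compute in polynomial time a set $\Theta_u$ of at most $R+1$ times, containing $0$, with the following property. Let $\mathcal I_u$ consist of $\{0\}$ and the closed intervals into which $\Theta_u$ divides $[0,\infty)$. For all $v\in U$ and $I\in\mathcal I_u$, there is a finite set $\mathcal L^I_{uv}$ of non-decreasing affine functions, with coefficients of polynomial size, whose pointwise minimum $a^I_{uv}$ satisfies:*

1. *$a^I_{uv}\ge a_{uv}$ on $I$, with equality except possibly at the left endpoint of an interval $I\neq\{0\}$;*
2. *given a rational $s\in I$, one can find in polynomial time a member of $\mathcal L^I_{uv}$ that attains $a^I_{uv}(s)$, or detect that $\mathcal L^I_{uv}=\emptyset$.*

*Proof.* The proof is given in Appendix A. □

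The minimum of an empty set is $+\infty$. It follows that $(u,v,s,t)$ is a drive if and only if $s\in I$ and $t\ge a^I_{uv}(s)$ for some $I\in\mathcal I_u$.

## 3 Structure of optimal trips

We begin with one renewable budget. A *state* $(v,t,q)$ consists of a node of $U$, a time and a level. It *dominates* $(v,t',q')$ if $t\le t'$ and $q\ge q'$. If $X$ dominates $X'$, then any state reachable from $X'$ by a stop is also reachable from $X$ by a stop.

**Definition 1.** *The* critical times *of $v$ are the elements of $\Theta_v$ and the breakpoints of $\gamma_v$. Its* critical levels *are $0$, $B$ and the breakpoints of $\theta_v$. A* line *is the set of states at $v$ with a given critical time, or with a given critical level. A state is* critical *if it lies on a line. The lines divide the states at $v$ into closed rectangles, possibly unbounded in time, called* cells. *A* hop *is a feasible trip with at most three drives.*

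There are polynomially many lines and cells, and domination orders each line totally.

**Proposition 3.** *If a state $Z$ is reachable from a critical state $X$, it is reachable from $X$ by a sequence of hops, each starting at a critical state.*

*Proof.* We use induction on the number $h$ of drives in a trip from $X$ to $Z$. We may assume that $h\ge4$ and that all drives are tight. Call the $h-1$ stops between drives *inner stops*, and call their first and last states *inner states*. The induction hypothesis applies in each of the following cases.

- (a) An inner state is critical. Cut the trip there. Both parts have fewer than $h$ drives.
- (b) An inner stop is a reset. Let it end at level $B$, discard the surplus by a stop of length zero, and cut the trip at the state of level $B$.
- (c) An inner stop has length zero. It cannot raise the level, so merging the two adjacent drives leads to a state that dominates the previous arrival state. The resulting trip has $h-1$ drives.

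Suppose that none of these cases occurs. Each inner state then lies in the interior of a cell. For $2\le i\le h-1$, let drive $i$ start at time $s_i$ with level $q_i$. Proposition 2 gives an affine function $\ell_i$ that equals its earliest arrival time at $s_i$, and bounds that time from above throughout its departure cell.

Keep drives $1$ and $h$ fixed. Regard $(s_i,q_i)_{2\le i\le h-1}$ as variables, and let drive $i$ end at time $\ell_i(s_i)$ with level $q_i+s_i-\ell_i(s_i)$. Impose that:

- every inner state belonging to one of these drives stays in its cell;
- every inner stop has non-negative length;
- every inner stop satisfies (1).

Because the cells are fixed, these constraints are linear. They define a non-empty polytope in $\mathbb R^{2h-4}$, each point of which is a feasible trip from $X$ to $Z$. At a vertex, at least $2h-4$ constraints are active. Only $h-1<2h-4$ constraints are of type (1), so the trip at this vertex falls under (a) or (c). □

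For regulations, we simplify each leg separately.

**Proposition 4.** *Every leg can be replaced by one with the same end nodes that starts no earlier, ends no later and has no more driving, and in which every drive except the first and last leaves its origin $u$ at a time in $\Theta_u$.*

*Proof.* Let the leg have start $S$, end $E$ and driving time $D$. Among the legs with the same end nodes, contained in $[S,E]$ and driving at most $D$, take one with the fewest drives, say $h$. Make its drives tight. For drive $i$, choose from Proposition 2 an interval $I_i$ and a function $\ell_i$ that gives its arrival time exactly. Minimize $\sum_i(\ell_i(s_i)-s_i)$ subject to

$$S\le s_1,\qquad \ell_i(s_i)\le s_{i+1}\ \ (i<h),\qquad \ell_h(s_h)\le E,\qquad s_i\in I_i\ \ (i\le h).$$

The feasible set is a non-empty polytope. An optimal vertex is again a leg in $[S,E]$ driving at most $D$. No constraint $\ell_i(s_i)\le s_{i+1}$ is active there, since two drives could then be merged. For $1<i<h$, some active constraint must involve $s_i$, so $s_i$ is an endpoint of $I_i$. □

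For $\tau\in\Theta_x$ and $\tau'\in\Theta_y$ with $\tau\le\tau'$, a *block* is a trip from $x$ at time $\tau$ to $y$ at time $\tau'$ of minimum driving time, ignoring the regulation. A leg is *normal* if it has at most two drives, or consists of one drive, a block and two drives, in this order.

If the leg of Proposition 4 has $h\ge3$ drives, the part between the departures of drives $2$ and $h-1$ can be replaced by a block. By the signs in (2), **every duty can be replaced by a duty with normal legs that has the same end nodes, starts no earlier and ends no later.**

Finally, driving rules need few legs, although a trip obeying them may make many stops.

**Proposition 5.** *A set of $k$ driving rules is equivalent to a regulation with at most $2\kappa k^{2\kappa}$ patterns of at most $2\kappa$ legs.*

*Proof.* Take $b=b_k$. Create one pattern for each $K\le2\kappa$ and each assignment of ranks $\rho_j\in\{1,\dots,k-1\}$ to the $K-1$ gaps between legs. It requires $S_{j+1}-E_j\ge b_{\rho_j}$. For each $i\le k$, it also bounds by $L_i$ the driving time of every maximal run of legs containing no gap of rank at least $i$. A legal trip clearly obeys the rules.

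Conversely, cut a trip that obeys the rules at all its stops of length at least $b_k$, and consider one of the parts. For each $i<k$, select an inclusion-minimal set of stops of length at least $b_i$ that divides the part into portions driving at most $L_i$. Let $m_i$ be its size. By minimality, the two portions adjacent to a selected stop together drive more than $L_i$. Summing over the selected stops gives $m_iL_i\le 2L_k$.

All the selected stops therefore divide the part into at most $1+\sum_{i<k}m_i\le2\kappa$ legs. Give each stop the largest rank $i$ for which it was selected. The corresponding pattern is satisfied. □

## 4 Optimizing a bounded number of drives

We use two classical results. The *nerve* of a finite family of sets is the simplicial complex whose faces are the subfamilies with non-empty intersection.

- **Nerve theorem** [8, Corollary 4G.3]. The union of finitely many open convex subsets of $\mathbb R^\delta$ is homotopy equivalent to their nerve.
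- **Optimization from separation** [7, Theorem 6.4.9]. Let a polyhedron be defined by inequalities of encoding length at most $\varphi$ and given by a separation oracle. A linear function can be optimized over it in oracle time polynomial in $\varphi$, the dimension and the length of the objective.

Homology is taken with coefficients in $\mathbb Z/2$.

**Lemma 1.** *Let $\delta\ge2$, and let $\mathcal N$ be the nerve of finitely many open convex subsets of $\mathbb R^\delta$ whose union has bounded complement $\mathcal F$. Then $\mathcal F\neq\emptyset$ if and only if $H_{\delta-1}(\mathcal N)\neq0$.*

*Proof.* By the nerve theorem, $H_{\delta-1}(\mathcal N)\cong H_{\delta-1}(\mathbb R^\delta\setminus\mathcal F)$. This group is zero if $\mathcal F=\emptyset$. Otherwise, take $z\in\mathcal F$ and a sphere $\Sigma$ centered at $z$ that strictly encloses $\mathcal F$. The composite of the inclusions

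$$\Sigma\subseteq\mathbb R^\delta\setminus\mathcal F\subseteq\mathbb R^\delta\setminus\{z\}$$

is a homotopy equivalence. Hence the non-zero group $H_{\delta-1}(\Sigma)$ injects into $H_{\delta-1}(\mathbb R^\delta\setminus\mathcal F)$. □

**Theorem 4.** *Let $P\subseteq\mathbb R_{\ge0}^\delta$ be given by $\mu$ rational inequalities, and let $s_1,t_1,\dots,s_h,t_h$ be distinct coordinates. For each $i$, let $u_i,v_i\in U$ and $I_i\in\mathcal I_{u_i}$, and assume that $s_i\in I_i$ on $P$. One can decide whether*

$$\mathcal F=\left\{z\in P:\ t_i\ge a^{I_i}_{u_iv_i}(s_i)\text{ for }i=1,\dots,h\right\}$$

*is empty, and otherwise find its lexicographically smallest point. The running time is $(\mu+\delta)^{O(\delta)}$ times a polynomial in the encoding lengths of $P$ and the network.*

*Proof.* If $h=0$, this is linear programming, so assume $\delta\ge2$. Write $\mathcal L_i=\mathcal L^{I_i}_{u_iv_i}$ and $f_i=\min\mathcal L_i$. If some $\mathcal L_i$ is empty, so is $\mathcal F$.

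*Reduction to emptiness tests.* The set $\mathcal F$ is the union of the finitely many polyhedra
$$\{z\in P:t_i\ge\ell_i(s_i)\text{ for all }i\},\qquad \ell_i\in\mathcal L_i.$$
If it is non-empty, its lexicographic minimum is a vertex of one of them and has polynomial size. We can therefore intersect $P$ with a box whose bounds have polynomial size. Bisection followed by rational reconstruction then finds the coordinates of the minimum one after another. This takes polynomially many emptiness tests, each with $O(\delta)$ additional inequalities.

*Extending the arrival functions.* Let $\Gamma$ be the $n$-th power of the maximum of $1$ and all slopes of the functions $a_e$. Each member of $\mathcal L_i$ is a composition of at most $n$ affine pieces (Appendix A), so its slope lies in $[0,\Gamma]$. Let $\alpha\le\beta$ be the endpoints of $I_i$. Add to $\mathcal L_i$ the function $f_i(\alpha)+\Gamma(s-\alpha)$ and, if $\beta<\infty$, the constant $f_i(\beta)$. Call the resulting set $\bar{\mathcal L}_i$.

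Its minimum $\bar f_i$ is concave on $\mathbb R$ and equals $f_i$ on $I_i$. It equals the first added function to the left of $I_i$, and the second to the right. By Proposition 2, a member of $\bar{\mathcal L}_i$ attaining $\bar f_i(s)$ can thus be found in polynomial time for every rational $s$.

*The test.* The complement of $\mathcal F$ is the union of the following $O(\mu+\delta)$ open convex sets: the half-spaces on which an inequality of $P$ fails, and the sets

$$O_i=\{z:t_i<\bar f_i(s_i)\}=\{z:t_i<\ell(s_i)\text{ for all }\ell\in\bar{\mathcal L}_i\}.$$

To decide whether a subfamily has a common point, maximize $\varepsilon\le1$ subject to each of its defining inequalities holding with slack at least $\varepsilon$. There are finitely many inequalities, so a common point exists exactly when the optimum is positive. Evaluating the functions $\bar f_i$ gives a separation oracle, and the linear program is solved in polynomial time.

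Doing this for every subfamily of at most $\delta+1$ sets yields the faces of the nerve of dimension at most $\delta$. There are $(\mu+\delta)^{O(\delta)}$ of them, and they determine $H_{\delta-1}$, which we compute by Gaussian elimination. Since $\mathcal F$ is bounded, Lemma 1 decides whether it is empty. □

## 5 Building the trips

### 5.1 One renewable budget

**Lemma 2.** *Given a rational state $X$ and a line $\lambda$, one can find in polynomial time the best state of $\lambda$ reachable from $X$ by one hop, together with such a hop, or detect that there is none.*

*Proof.* Enumerate the number $h\le3$ of drives, their end nodes and their intervals. Enumerate also a cell for the final state and for both ends of each drive. For each stop, choose whether to impose (1) or the length of a reset. There are polynomially many choices.

The variables are the departure time, arrival time and departure level of each drive, and one more variable, placed first. This variable is the final time if $\lambda$ fixes the level, and $B$ minus the final level if $\lambda$ fixes the time. There are at most ten variables. All constraints are linear, except those of the form $t_i\ge a^{I_i}_{u_iv_i}(s_i)$. Apply Theorem 4 to each choice and keep the best result. □

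> **input:** a critical state $X_0$, and the set $\Lambda$ of lines
>
> 1. Give the label $X_0$ to one line containing it.
> 2. **repeat** $|\Lambda|$ times: for each $\lambda\in\Lambda$, label $\lambda$ with its best state reachable by one hop from a label of the previous round.
> 3. **return** the labels and the hops that produced them.
>
> **Algorithm 1:** Best reachable state on each line.

*Proof of Theorem 1.* A hop begins with a stop, so it remains feasible when its initial state is replaced by a dominating one. By induction, after $j$ rounds each label is the best state of its line reachable by at most $j$ hops that start at critical states.

By Proposition 3, every reachable state on a line $\lambda$ ends a sequence of critical states joined by hops. Assign a line to each of these states, using $\lambda$ for the last one. If two states receive the same line, the first dominates the second. This is clear if the line fixes the level. If it fixes the time, no time passes between the two states, so the level cannot rise. We may then delete the states after the first, up to and including the second. Thus $|\Lambda|$ rounds suffice.

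The labels have polynomial size. Indeed, fix all discrete choices, including the affine functions, along a sequence of hops that attains a label. The label is then the optimum of a linear program with $O(|\Lambda|)$ variables and coefficients of polynomial size.

By Lemma 2, Algorithm 1 therefore runs in polynomial time. When it starts from $(o,0,q_0)$, the label of the line of level $0$ at $d$ gives the earliest arrival. □

Algorithm 1 also computes blocks. Take every $\gamma_v$ constant, every $b_v=\infty$ and $B=\tau'-\tau+1$, and start from $(x,\tau,B)$. The label of the line of time $\tau'$ at $y$ then gives a trip of minimum driving time.

### 5.2 Regulations

Let $F_{uv}(\tau)$ be the earliest end of a duty from $u$ to $v$ that starts no earlier than $\tau$.

**Lemma 3.** *For $\tau$ of polynomial size, $F_{uv}(\tau)$ and a duty attaining it can be computed in time $p\,N^{O(K)}$.*

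*Proof.* First compute a block for every pair $(x,\tau_1)$, $(y,\tau_2)$ with $\tau_1\in\Theta_x$ and $\tau_2\in\Theta_y$ that admits one. By Section 3, we need only consider duties with normal legs. Enumerate the pattern. For each leg, enumerate its block, if any, and the end nodes and intervals of its other drives. There are $p\,N^{O(K)}$ choices.

The variables are the departure and arrival times of the at most $3K$ drives outside blocks. Require that the first drive start no earlier than $\tau$, and that drives and blocks follow one another in time. Each $S_j$ and $E_j$ is a variable. Each $D_j$ is a sum of terms $t_i-s_i$, plus the known driving time of a block if the leg has one. Hence the pattern is a system of linear inequalities in the variables.

Every solution that also satisfies $s_i\in I_i$ and $t_i\ge a^{I_i}_{u_iv_i}(s_i)$ is a duty. Every duty with normal legs gives a solution for some choice. Apply Theorem 4 with the last arrival time as first coordinate. □

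> **initialization:** $r_o=0$, and $r_v=+\infty$ for all other $v\in U$
>
> 1. **while** some unmarked node has a finite label: mark such a node $u$ of minimum label, and set $r_v\leftarrow\min\{r_v,F_{uv}(r_u)+b\}$ for all $v\in U$.
> 2. **return** the minimum of $F_{ud}(r_u)$ over the marked nodes $u$.
>
> **Algorithm 2:** Earliest legal arrival.

*Proof of Theorem 2.* By definition, $F_{uv}$ is non-decreasing and $F_{uv}(\tau)\ge\tau$. Algorithm 2 is therefore Dijkstra's algorithm in a consistent network on $U$. It computes the earliest time $r_v$ at which a new duty may start at $v$, and it returns the earliest legal arrival.

Each final label is attained by at most $n$ duties with normal legs. Fixing their discrete choices shows that it is the optimum of a linear program of polynomial size. So Lemma 3 applies to all $O(n^2)$ evaluations.

The bound for driving rules follows from Proposition 5 and $k\le\kappa$. □

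**Corollary 1.** *Theorem 2 remains true if the trip must serve a given sequence of customers located in $U$, each with a service time and a list of closed windows for the start of service. Here $N$ includes the customer data, and services take place within legs and count neither as driving nor as rest.*

*Proof.* For $J$ customers, take copies $0,\dots,J$ of $G$ and $U$. Join copy $j-1$ of customer $j$ to copy $j$ by an arc. Its arrival time is the first admissible start of service no earlier than the entry time, plus the service time, and it is $+\infty$ after the last window. Assumption 1 holds. We route from $o$ in copy $0$ to $d$ in copy $J$.

All routes from $u$ to $v$ contain the same total service time $\sigma(u,v)$. Charge a drive $t-s-\sigma(u,v)$. This charge is at least the true driving time. It is exact for any actual schedule that we cut into drives at all its waits, including waits for a window to open. So the charges describe the same legal schedules.

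They are non-negative and additive, so Proposition 5 still holds. The amount subtracted from a leg depends only on its end nodes, which Proposition 4 preserves and Lemma 3 enumerates. The rest of the proof is unchanged. □

## 6 Two rules given in the input

With constant travel times, two rules are easy. For each number of breaks up to $n$, the Bellman–Ford recursion gives the least driving time of a duty. Time dependence changes this, because the first rule can now force waits of arbitrary length.

We reduce from Subset Sum. An instance has $\nu$ positive integers with total $H$, and a target $Y$ with $1\le Y\le H$. Divide the integers into $g\le\nu$ non-empty groups of size at most $\lceil\nu/g\rceil$. Set $\Delta=3H$ and $L=12\Delta$, and let $\langle x\rangle_c$ be the point of $[-c,c]$ nearest to $x$.

The path has one stage per group. Let $0=y^0<y^1<\dots<y^m$ be the distinct subset sums of group $j$. Stage $j$ consists of the following arcs, in order.

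| Arcs | Nominal time | Travel time when entered at $t$ |
|---|---|---|
| one *long* arc | $9\Delta$ | $9\Delta$ |
| $m$ *short* arcs, of weights $c=y^m-y^{m-1},\dots,y^1-y^0$ | $4c$ | $4c$ for $t\le t_e+\Delta$, $3c$ for $t\ge t_e+2\Delta$, affine in between |
| one *rising* arc | $6\Delta$ | $6\Delta+\langle t-t_e\rangle_\Delta$ |
| one *falling* arc | $6\Delta$ | $6\Delta-\frac12\langle t-t_e\rangle_{2\Delta}$ |

The reference time $t_e$ is the sum of the nominal times of all arcs before $e$, plus $(2j-2)L$ for a short arc, and plus $(2j-1)L$ for a rising or falling arc. The total weights of the suffixes of the sequence of short arcs are exactly the subset sums of the group. The travel times satisfy the restrictions of Theorem 3.

The nominal times add up to $D_0=7gL/4+4H$. The deadline and the rules are

$$T=D_0+(2g-1)L+2Y,\qquad (b_1,L_1)=(L,L),\qquad (b_2,L_2)=(T+1,\ D_0-4Y).$$

Taking the break of a stage earlier makes more of its short arcs cheap. These arcs then share a driving period with the rising and falling arcs, which forces a wait between the two.

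**Lemma 4.** *Some trip obeys both rules and arrives by $T$ if and only if some subset of the integers has sum $Y$. In that case, there is such a trip with total waiting $(2g-1)L+6Y$.*

*Proof.* The proof is given in Appendix B. □

*Proof of Theorem 3.* With $g=\nu$ the construction takes polynomial time, so Lemma 4 gives NP-hardness.

Under ETH there is $\varepsilon>0$ such that Subset Sum with $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{\varepsilon\nu})$. This follows from the sparsification lemma [11] and the standard reduction from 3-SAT. For fixed $g$, our instance has size $N\le2^{\nu/g}\nu^{O(1)}$ and can be built within the same bound. Moreover, $g\le\kappa\le2g+1$. An algorithm with running time $f(\kappa)N^{o(\kappa)}$ would thus solve Subset Sum in time $O(2^{\varepsilon\nu})$ for a large enough constant $g$. □

The same instances show that one break rule changes the complexity of the problem of [16].

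**Corollary 2.** *Minimizing driving time subject to a bound $W$ on total waiting and one driving rule, both given in the input, is NP-hard even on a directed path.*

*Proof.* Keep the first rule and set $W=(2g-1)L+6Y$. A trip with waiting at most $W$ and driving at most $L_2$ obeys the second rule and arrives by $L_2+W=T$. By Lemma 4, the minimum driving time is at most $L_2$ exactly when the Subset Sum instance has a solution. □

## A Proof of Proposition 2

By consistency, earliest arrivals are attained on simple paths. Hence each $a_{ux}$ is a finite minimum of compositions of non-decreasing left-continuous functions, and it has both properties itself.

For each breakpoint $\tau$ of an arc leaving a node $x$ with $a_{ux}(0)\le\tau$, put in $\Theta_u$ the largest $s$ such that $a_{ux}(s)\le\tau$. This latest departure is computed by running Dijkstra's algorithm backward from $(x,\tau)$. Add $0$ to $\Theta_u$.

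Fix $I\in\mathcal I_u$. Let $I^\circ$ be $I$ without its left endpoint, or $I$ itself if $I=\{0\}$. For every breakpoint $\tau$ of an arc leaving $x$, the truth of $a_{ux}(s)\le\tau$ is constant on $I^\circ$. Induction along a shortest path tree shows that the set of reachable nodes is also constant on $I^\circ$. So each arc leaving a reachable node $x$ is entered, at time $a_{ux}(s)$, in the same piece for all $s\in I^\circ$.

Keep the arcs for which this piece is finite, and let $\ell_e$ be its affine function. Let $\mathcal L^I_{uv}$ be the set of compositions of the $\ell_e$ along simple paths from $u$ to $v$ on the kept arcs. These functions are non-decreasing and have coefficients of polynomial size.

For $s\in I^\circ$ and every kept arc $e=(x,y)$,
$$a_{uy}(s)\le\ell_e(a_{ux}(s)),$$
with equality on the tree computed by Dijkstra's algorithm. By monotonicity, every member of $\mathcal L^I_{uv}$ is at least $a_{uv}(s)$ at $s$, and the tree path attains this value. This proves both assertions on $I^\circ$.

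At the left endpoint $\alpha$ of an interval $I\ne\{0\}$, we have
$$a^I_{uv}(\alpha)=\lim_{s\downarrow\alpha}a_{uv}(s)\ge a_{uv}(\alpha).$$
Crossing points of distinct members of $\mathcal L^I_{uv}$ have polynomial size. We can therefore choose $\varepsilon>0$ of polynomial size such that $(\alpha,\alpha+\varepsilon]$ lies in $I$ and contains no crossing. A minimizer at $\alpha+\varepsilon$ is then a minimizer at $\alpha$. □

## B Proof of Lemma 4

Consider a trip with tight drives that obeys both rules and arrives by $T$. Rising and falling arcs take at least $5\Delta$, and $9\Delta+5\Delta>L$. The first rule therefore forces a stop of length at least $L$ between the long arc and the rising arc of each stage. It forces another between each falling arc and the next long arc. Choose one such stop in each of these $2g-1$ places, and call the chosen stops *breaks*.

On entering or leaving an arc, define the *lag* as the current time, minus the nominal times of the completed arcs, minus $L$ for each completed break. The lag is $0$ at time $0$.

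Let $\phi(\xi)=\xi+\langle\xi\rangle_\Delta$. A rising arc changes the lag from $\xi$ to $\phi(\xi)$. A falling arc changes it from $\xi$ to $\xi-\frac12\langle\xi\rangle_{2\Delta}=\phi^{-1}(\xi)$. Regard these two arcs of stage $j$, together with the wait $w_j$ between them, as a single step. This step changes the lag from $\xi$ to

$$\xi'=\phi^{-1}(\phi(\xi)+w_j)\ge\xi. \tag{3}$$

The other stops do not decrease the lag, and long arcs do not change it. A short arc decreases it by at most its weight, and all weights add up to $H$. The final lag is at most $2Y\le2H$. Hence the lag before and after every step lies in $[-H,3H]\subseteq[-\Delta,\Delta]$. This has three consequences.

- Equation (3) becomes $\xi'=\xi+w_j/2$. The rising and falling arcs together take $12\Delta+\xi-\frac12(2\xi+w_j)=L-w_j/2$.
- Every stop other than a break lasts at most $8H<L$.
- A short arc takes $4c$ if it precedes the break between the long and rising arcs of its stage, and $3c$ if it follows that break.

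Let $y_j$ be the total weight of the short arcs following this break in stage $j$. It is a subset sum of group $j$. The first rule gives $3y_j+L-w_j/2\le L$, so $z_j=w_j/2-3y_j$ is non-negative.

Write $y=\sum_jy_j$ and $z=\sum_jz_j$. The total driving time is
$$D_0-\sum_j(y_j+w_j/2)=D_0-4y-z,$$
and the final lag is at least
$$\sum_j(w_j/2-y_j)=2y+z.$$
No stop reaches length $b_2$, so the second rule gives $4y+z\ge4Y$. The deadline gives $2y+z\le2Y$. Since $z\ge0$, these inequalities force $z=0$ and $y=Y$.

Conversely, let $y_j$ be subset sums of the groups with total $Y$. In stage $j$, stop for exactly $L$ before the suffix of short arcs of weight $y_j$, and wait $w_j=6y_j$ between the rising and falling arcs. Stop for exactly $L$ between consecutive stages, and wait nowhere else.

By induction, stage $j$ begins with lag $2\sum_{i<j}y_i$. The lag falls by $y_j$ on the short arcs and rises by $3y_j$ in step (3). It thus stays in $[-H,2H]$ between steps, where the formulas above are valid. The two driving periods of the stage last at most $9\Delta+4H<L$ and exactly $L$, respectively. The trip drives $D_0-4Y$, waits $(2g-1)L+6Y$, and arrives at $T$. □
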